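# From Regret to Mixing Time in Multitask Learning and Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian forecaster that expects $K$ tasks to share a few experts must average over exponentially many assignments of tasks to experts. Abernethy, Bartlett and Rakhlin proposed a Markov chain for this and asked for one that provably converges quickly. Their chain can need exponential time with only four experts. We show that, under a Dirichlet process prior, convergence follows from a regret bound. For arbitrary weights, the standard collapsed Gibbs sampler has relaxation time at most $\mathrm{poly}(K)\,e^{R}$, where $R$ is the regret of a Bayesian forecaster against the best mixture of experts. The exponential dependence on $R$ is necessary. As a consequence, the usual sampler for Dirichlet process Gaussian location mixtures, with bounded locations, mixes in polynomial time on data from any fixed finite mixture. This needs no separation condition and no warm start. On arbitrary bounded data it mixes in quasi-polynomial time. We also prove guarantees that hold without mixing, after a number of steps whose exponent does not depend on the number of components.

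## 1 Introduction

In multitask prediction with expert advice, a forecaster faces $K$ interleaved prediction problems and consults the same $N$ experts on all of them. It competes with the best assignment of experts to tasks that uses at most $m$ distinct experts. Abernethy, Bartlett and Rakhlin [1] showed that exponential weighting over these assignments, or *hyperexperts*, has a complexity term of at most $K\ln m+m\ln N$. They also showed that its predictions are as hard to compute as a permanent. They therefore sampled a pool of $m$ experts by a Metropolis chain, observed fast convergence in experiments, and asked whether such a randomized forecaster could be proved to converge quickly.

The loss bound has since been attained, up to constants, by efficient algorithms that avoid posterior sampling [3, 4]. The question about Markov chains has a wider reach, however. Read the tasks as observations and the experts as component parameters. The distribution to be sampled is then the posterior of a Bayesian mixture model, and the gap between practice and proof that appears in [1] is a long-standing one in that subject.

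A standard model of this kind is the Dirichlet process mixture, and a standard algorithm for it is the collapsed Gibbs sampler [5, 6]. The sampler moves one observation at a time, and its tendency to become trapped motivated split–merge methods [7]. Uniform ergodicity is known for Gibbs samplers in this model [8], but we know of no earlier mixing bound that is subexponential in the sample size for data from a general finite mixture. When the number of components is fixed, there are exponential lower bounds for Gibbs sampling [9] and positive results for specially designed samplers [10–12].

We show that the two concerns of [1], regret and mixing, are linked. Our results are as follows.

- For every likelihood and data set, the relaxation time of the collapsed Gibbs sampler is at most $\mathrm{poly}(K)\,e^R$, where $R$ is a regret term (Theorem 2). This is tight up to the constant in the exponent (Theorem 1).
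- For Gaussian location mixtures, mixing from every initial state takes polynomial time when the data come from a fixed finite mixture. It takes quasi-polynomial time for arbitrary bounded data (Theorem 3).
- Whether or not it has mixed, after polynomially many steps the sampler fits the tasks within essentially the complexity term of [1] (Theorem 4). For finite Gaussian mixtures it reaches the nearly parametric estimation rate, in a time whose exponent is independent of the number of components (Theorem 5).

Section 2 defines the model and the regret. Section 3 describes the chain and gives the lower bounds. Section 4 reduces mixing to regret, and Section 5 treats the chain before it has mixed. The longer proofs are in Appendix A.

## 2 Formal Setting

Let $\Theta$ be a Polish space of experts with a prior probability measure $\mu$. Each task $k\in[K]$ has a measurable weight function $w_k$ on $\Theta$, with $0<\inf w_k\le\sup w_k<\infty$. Two cases are of interest.

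- In the *expert setting* of [1], $\Theta=[N]$, $\mu$ is uniform, and $w_k(i)=e^{-\eta L_{k,i}}$. Here $L_{k,i}$ is the loss of expert $i$ on task $k$ so far, and the loss function is convex with values in $[0,1]$.
- In a *mixture model*, $w_k(\theta)$ is the likelihood of the $k$th observation under the parameter $\theta$.

### 2.1 The Prior on Hyperexperts

In place of a hard limit on the number of experts, we use the Chinese restaurant prior. For a partition $\sigma$ of $[K]$ into blocks $b$, and for $a>0$, define

$$\mathrm{CR}_a(\sigma)=\frac{\prod_{b\in\sigma}a\,(|b|-1)!}{(a)_K},\qquad v(b)=\int\prod_{k\in b}w_k\,d\mu,\qquad v(\sigma)=\prod_{b\in\sigma}v(b),$$

where $(a)_K=a(a+1)\cdots(a+K-1)$. Let $Z_a=\sum_\sigma \mathrm{CR}_a(\sigma)v(\sigma)$. We fix a constant $\alpha>0$ and assume $K\ge\max\{2,\alpha\}$. The distribution to be sampled is

$$P(\sigma)=\mathrm{CR}_\alpha(\sigma)\,v(\sigma)/Z_\alpha .$$

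Given $\sigma$, each block independently receives a *label* $\theta_b$, with law proportional to $\prod_{k\in b}w_k\,d\mu$. A labelled partition defines a hyperexpert.

This prior serves the purpose of [1]. In the expert setting with $\alpha=1$, a hyperexpert with at most $m$ distinct experts has prior mass at least $m^{-K}(NK)^{-m}$. If $L_*$ is the loss of the best such hyperexpert, the weighted average forecaster [2] has loss at most

$$\frac{\eta L_*+K\ln m+m\ln(NK)}{1-e^{-\eta}}. \tag{1}$$

Samples that are accurate in total variation suffice to implement it, by the argument of [1, Theorem 4].

### 2.2 The Comparator Class

For a probability measure $G$ on $\Theta$, which we call a *mixture*, write

$$G(w_k)=\int w_k\,dG,\qquad \omega(G)=\prod_{k=1}^K G(w_k),\qquad \Omega_*=\sup_G\omega(G).$$

We use standard facts about the Dirichlet process $\mathrm{DP}(a\mu)$ [13]. A draw $G$ is a countable list of atoms whose locations are i.i.d. from $\mu$, independently of their masses. We regard atoms as distinct even when their locations coincide. If the tasks pick atoms independently according to mass, the induced partition has law $\mathrm{CR}_a$. In particular, $Z_a=\mathbb E\,\omega(G)$.

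The quantity $-\ln Z_a$ is the cumulative logarithmic loss of the Bayesian forecaster with parameter $a$. The quantity $-\ln\Omega_*$ is that of the best mixture in hindsight. The *regret* that concerns us is

$$R=\ln\big(\Omega_*/Z_{\alpha/K}\big).$$

The parameter $\alpha/K$ enters only the analysis. The chain uses $\alpha$.

To bound $R$ we compare with small mixtures. Define

$$\Omega_{m,q}=\sup\prod_{k=1}^K\sum_{i=1}^m p_i\inf_{A_i}w_k,$$

where the supremum is over probability vectors $p$ and sets $A_1,\dots,A_m$ with $\mu(A_i)\ge q$. In the expert setting, $\Omega_{m,1/N}$ is the weight of the best mixture of $m$ experts.

**Lemma 1.** *For $0<a\le1$, we have $Z_a\ge (aq/(mK))^m\,\Omega_{m,q}$. Consequently,*

$$R\le \ln\frac{\Omega_*}{\Omega_{m,q}}+m\ln\frac{mK^2}{\alpha q}.$$

*Proof.* Expand the product in $\Omega_{m,q}$ as a sum over maps $z:[K]\to[m]$. Let $z$ induce the partition $\sigma$, with block sizes $n_i$. A multinomial probability is at most one, so $\prod_kp_{z(k)}\le\prod_i n_i!/K!$. Since $(a)_K\le K!$, it follows that $\mathrm{CR}_a(\sigma)\ge(a/K)^m\prod_kp_{z(k)}$. Also $v(\sigma)\ge q^m\prod_k\inf_{A_{z(k)}}w_k$. Each $\sigma$ arises from at most $m^m$ maps, so summing over $z$ proves the claim. □

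## 3 A Random Walk on Partitions

### 3.1 The Collapsed Gibbs Sampler

**Algorithm 1** (collapsed Gibbs sampler [5, 6], random scan)

1. Input: any partition $\sigma$ and a number of steps.
2. At each step, choose $k\in[K]$ uniformly and remove it from its block. Put it in an existing block $b$ with probability proportional to $|b|\,v(b\cup\{k\})/v(b)$, or in a new block with probability proportional to $\alpha\,v(\{k\})$.
3. At the end, draw the labels $\theta_b$, and then draw $G\sim\mathrm{DP}(\alpha\mu+\sum_b|b|\delta_{\theta_b})$.
4. Output: $\sigma$ and $G$.

Line 3 samples $G$ from its posterior law given $\sigma$.

Let $\mathsf E_k$ denote conditional expectation under $P$ given the partition of $[K]\setminus\{k\}$. The transition operator is $\frac1K\sum_k\mathsf E_k$, which is reversible and positive semidefinite. For a function $F$ of the partition, put

$$\Delta_F=\sum_k(F-\mathsf E_kF)^2,\qquad \mathcal E(F)=\frac1K\,\mathbb E_P\Delta_F,\qquad t_{\rm rel}=\sup_{F\text{ nonconstant}}\frac{\mathrm{Var}_P F}{\mathcal E(F)} .$$

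From any start, $t_{\rm rel}(H+\ln(1/\varepsilon))$ steps bring the chain within $\varepsilon$ of $P$ in total variation [14], where

$$H=\ln\frac1{\min_\sigma P(\sigma)}\le\sum_k\ln\frac{\sup w_k}{\inf w_k}+K\ln\frac{\alpha+K}{\min\{1,\alpha\}}. \tag{2}$$

### 3.2 Hardness Results

The chain of [1] moves on sets $S$ of $m$ experts. It proposes a swap and applies the Metropolis rule with weight $\prod_k\sum_{i\in S}w_k(i)$. Its worst case is already exponential on very small expert sets.

**Proposition 1.** *With $N=4$, $m=2$ and weights in $\{1/2,1\}$, the chain of [1] can need $e^{\Omega(K)}$ steps to mix.*

*Proof.* For each $(i,j)\in\{1,2\}\times\{3,4\}$, take $K/4$ tasks with weight $1$ on experts $i,j$ and weight $1/2$ on the others. The sets $\{1,2\}$ and $\{3,4\}$ have equal weight. Every other set has $(8/9)^{K/4}$ times that weight. Thus $\{1,2\}$ has stationary mass at most $1/2$, and it is left with probability $(8/9)^{K/4}$ per step. □

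Algorithm 1 can also be slow. The next theorem marks the limits of what we can hope to prove.

**Theorem 1.** *Let $\alpha=1$, fix a power of two $m\ge8$, and let $K\to\infty$ through multiples of $2(m-1)$. There are weights in $[1/2,2]$ on $N=K^8$ experts, with $\mu$ uniform, such that*

$$R\le 11m\ln K\qquad\text{and}\qquad \ln\Omega_{m,1/N}\ge\tfrac14\sqrt{K\ln K},$$

*and the following holds. Run Algorithm 1 from the one-block partition for at most $K^m$ steps. Then its distance from $P$ is $1-o(1)$, and $\ln\omega(G)\le(m+3)\ln K$ with probability $1-o(1)$.*

## 4 A Reduction from Mixing to Regret

Write $\beta=\max\{\alpha-1,0\}$ and $\Gamma_0=2(1+1/\alpha)K^2(eK)^\beta$.

**Theorem 2.** *For all $\Theta$, $\mu$ and $w_1,\dots,w_K$, Algorithm 1 satisfies*

$$t_{\rm rel}\le 8K^3\,\Gamma_0\,e^R .$$

*In particular, $t_{\rm rel}\le 32K^5e^R$ when $\alpha=1$.*

The proof uses canonical paths, in the manner of Jerrum and Sinclair [15]. A path transfers the tasks, one at a time, from the current mixture to a fresh one. Newton's inequalities show that the weight along the path never falls below the smaller of its end values. The prior accommodates both mixtures at a polynomial cost, which a pool of fixed size cannot do.

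### 4.1 Paths Between Two Mixtures

Let $G$ and $G'$ be discrete mixtures, which may share atoms. Each task $k$ independently picks one atom of $G$ and one of $G'$. In each case the probability is proportional to the atom's mass times the value of $w_k$ at its location.

For $0\le c\le K$, let $I_c$ be a random $c$-subset of $[K]$, independent of the picks, with $\Pr(I_c=I)$ proportional to

$$\prod_{k\in I}G'(w_k)\prod_{k\notin I}G(w_k).$$

Let $\omega_c$ be the average of these products over all $c$-subsets. Tasks in $I_c$ use their pick from $G'$, and the others use their pick from $G$. Grouping the tasks by the atom they use gives a partition $\sigma_c$. We have $\omega_0=\omega(G)$, $\omega_K=\omega(G')$, and, for $s\in[0,1]$,

$$\omega((1-s)G+sG')=\sum_c\binom Kc s^c(1-s)^{K-c}\omega_c\le\max_c\omega_c. \tag{3}$$

**Lemma 2.** *The sets $I_c$ can be coupled so that $I_0\subset I_1\subset\dots\subset I_K$. Under this coupling, for every $F$ and $c$,*

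$$\min\{\omega_0,\omega_c\}\;\mathbb E\big(F(\sigma_0)-F(\sigma_c)\big)^2\le 4K\sum_{j=0}^K\omega_j\,\mathbb E\,\Delta_F(\sigma_j).$$

*Proof.* Put $r_k=G'(w_k)/G(w_k)$. Newton's inequalities state that the $c$th elementary symmetric polynomial of $K$ positive numbers, divided by $\binom Kc$, is log-concave in $c$. Hence $(\omega_c)$ is log-concave, and $\omega_j\ge\min\{\omega_0,\omega_c\}$ for $0\le j\le c$.

The coupling is classical (compare [16]). We couple $I_c\subset I_{c+1}$ by induction on $K$. Let $e_c$ be the elementary symmetric polynomials of $r_1,\dots,r_{K-1}$, with $e_{-1}=e_K=0$. Then

$$\Pr(K\in I_c)=\frac{r_Ke_{c-1}}{r_Ke_{c-1}+e_c},$$

which is nondecreasing in $c$ because $e_{c-1}e_{c+1}\le e_c^2$. So we may arrange that $K\in I_c$ implies $K\in I_{c+1}$. If the two sets agree about $K$, their remainders have sizes differing by one, and induction applies. Otherwise the remainders have the same law, and we take them equal. Composing these couplings gives the whole chain of sets.

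Now $\sigma_j$ and $\sigma_{j+1}$ agree after one task $k$ is deleted, so $\mathsf E_kF$ has the same value at both. Therefore

$$(F(\sigma_j)-F(\sigma_{j+1}))^2\le2\Delta_F(\sigma_j)+2\Delta_F(\sigma_{j+1}).$$

By Cauchy–Schwarz, $(F(\sigma_0)-F(\sigma_c))^2\le4K\sum_{j\le c}\Delta_F(\sigma_j)$. Multiply by $\min\{\omega_0,\omega_c\}$ and use the lower bound on $\omega_j$. □

### 4.2 Bounding the Congestion

From now on the mixtures are random, and expectations include their randomness.

**Definition 1.** *A random pair $(G,G')$ with $G\sim\mathrm{DP}(\alpha\mu)$ has congestion at most $\Gamma$ if, for all $c$ and $\sigma$,*

$$\mathbb E\big[\omega_c\,\mathbf 1\{\sigma_c=\sigma\}\big]\le\Gamma\,Z_\alpha P(\sigma).$$

For $c=0$ the left side equals $Z_\alpha P(\sigma)$. For a pair with congestion at most $\Gamma$, averaging Lemma 2 gives

$$\mathbb E\Big[\min\{\omega_0,\omega_c\}\big(F(\sigma_0)-F(\sigma_c)\big)^2\Big]\le 8K^3\,\Gamma\,Z_\alpha\,\mathcal E(F), \tag{4}$$

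even when $c$ depends on $(G,G')$.

**Lemma 3.** *Let $G'$ be independent of $G$. Suppose either that $G'\sim\mathrm{DP}(\alpha\mu/K)$, or that $G'=\delta_\vartheta$ with $\vartheta\sim\mu$. Then the congestion is at most $\Gamma_0$.*

*Proof.* Consider the *unweighted experiment*, in which $I_c$ is uniform and atoms are picked according to mass alone. Let $\tilde\sigma$ be its partition, and let $\theta_k$ be the location used by task $k$. Multiplying by $\omega_c$ cancels all the normalizations in the definition of $\sigma_c$, so

$$\mathbb E[\omega_c\mathbf 1\{\sigma_c=\sigma\}]=\mathbb E\Big[\prod_kw_k(\theta_k)\,\mathbf 1\{\tilde\sigma=\sigma\}\Big]. \tag{5}$$

Here the blocks have i.i.d. locations, so (5) equals $\Pr(\tilde\sigma=\sigma)\,v(\sigma)$.

Let $c\ge1$ and $G'\sim\mathrm{DP}(\epsilon\alpha\mu)$ with $0<\epsilon\le1/K$. Summing over the sets $J$ of blocks whose total size is $c$,

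$$\frac{\Pr(\tilde\sigma=\sigma)}{\mathrm{CR}_\alpha(\sigma)}=\frac{(\alpha)_K\,(K-c)!}{(\alpha)_{K-c}\,K!}\cdot\frac{c!}{(\epsilon\alpha)_c}\cdot\sum_J\epsilon^{|J|}.$$

The first factor is $\prod_{i=K-c+1}^K(1+(\alpha-1)/i)\le(eK)^\beta$. The second is at most $K/(\epsilon\alpha)$. The third is at most $(1+\epsilon)^K-1\le2K\epsilon$. Their product is at most $\Gamma_0$. Take $\epsilon=1/K$ for the first claim, and let $\epsilon\to0$ for the second. □

*Proof (of Theorem 2).* Take $G'\sim\mathrm{DP}(\alpha\mu/K)$ independent of $G$. Reweight the whole experiment by the density $\omega_0\omega_K/(Z_\alpha Z_{\alpha/K})$. Under the new law, $\sigma_0$ has distribution $P$ and is independent of $\sigma_K$. Hence

$$\mathrm{Var}_PF\le\frac{\mathbb E\big[\omega_0\omega_K(F(\sigma_0)-F(\sigma_K))^2\big]}{Z_\alpha Z_{\alpha/K}} .$$

Since $\omega_0\omega_K\le\Omega_*\min\{\omega_0,\omega_K\}$, the theorem follows from (4) and Lemma 3. □

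The factor $e^R$ is also the cost of rejection sampling from the prior with parameter $\alpha/K$, and it governs the corresponding independence sampler [17]. So Theorem 2 does not give a faster algorithm than was available in principle. It shows that the local chain used in practice has no traps deeper than $R+O(\ln K)$. The trap in Proposition 1 has depth of order $K$.

### 4.3 Consequences

In the *Gaussian setting*, $\Theta$ is a closed cube in $\mathbb R^d$ and $\mu$ has a density bounded away from zero. The weights are $w_k(\theta)=\phi(x_k-\theta)$, where $\phi$ is the standard normal density. Write $f_G=\int\phi(\cdot-\theta)\,dG(\theta)$. We regard $d$, $\Theta$, $\mu$ and $\alpha$ as fixed.

**Theorem 3.** *In the Gaussian setting, let $t_{\rm mix}(\varepsilon)$ be the mixing time of Algorithm 1 from the worst initial state, where $\varepsilon\le1/2$.*

*(a) For every data set with $|x_k|\le\ln K$ for all $k$,*

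$$t_{\rm mix}(\varepsilon)\le\exp\big(O(\ln^{d+1}K)\big)\ln(1/\varepsilon).$$

*(b) Let $G^*$ be any mixture on $\Theta$ with $m$ atoms, and let $\delta>0$. There is a constant $C$ such that, if $K\ge C$ and the $x_k$ are i.i.d. from $f_{G^*}$, then with probability at least $1-\delta$,*

$$t_{\rm mix}(\varepsilon)\le C\,K^{m(d+2)+\alpha+6}\ln(1/\varepsilon).$$

The algorithm is not told $m$. The locations and masses of $G^*$ affect only the constant $C$.

In the expert setting, Lemma 1 and Theorem 2 give

$$t_{\rm rel}\le\min_{m\le N}\ (NK)^{O(m)}\,\frac{\Omega_*}{\Omega_{m,1/N}}.$$

For fixed $N$ this is polynomial in $K$ on every weight matrix, including that of Proposition 1.

When $N=O(K)$, a flatter prior answers the question of [1] for all $m$ at once. The argument rests on log-concavity, as in the sampling algorithm for universal portfolios [18].

**Proposition 2.** *Draw a mixture uniformly from the simplex on $[N]$, and then draw the expert of each task from it. With this prior, (1) holds with complexity term $K\ln(2m)+N$. Consider the Gibbs sampler that reassigns a random task $k$ to expert $i$ with probability proportional to $(1+n_i)w_k(i)$, where $n_i$ counts the other tasks assigned to $i$. Its relaxation time is $O(K^3N^2(N+K)^2)$ for all weights.*

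## 5 Learning Before the Walk Has Mixed

The regret typically grows with the number of shared experts, and the mixing bound grows with it. We now show that a good fit arrives sooner. Throughout this section, Algorithm 1 starts anywhere and runs for a uniformly random number of steps in $\{0,\dots,n-1\}$.

We use the fact that a reversible chain soon becomes *locally stationary*, as developed by Liu, Mohanty, Raghavendra, Rajaraman and Wu [19]. Our paths turn this into optimality along entire line segments of mixtures.

**Lemma 4.** *Take a pair with congestion at most $\Gamma$. Let $G$ be the output of Algorithm 1, and generate $G'$ from $G$ by the pair's conditional law. For every $u>0$,*

$$\Pr\Big(\max_{0\le s\le1}\omega((1-s)G+sG')\ge e^u\omega(G)\Big)\le 2K\Gamma e^{-u}+\frac{16K^3\Gamma H}{n}.$$

*Proof.* Let $\rho_t$ be the density of the chain at time $t$ relative to $P$, and let $\mathrm{Ent}\,\rho=\mathbb E_P[\rho\ln\rho]$. Relative entropy dominates squared Hellinger distance, so

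$$\mathrm{Ent}\,\rho-\mathrm{Ent}\,\mathsf E_k\rho\ \ge\ \mathbb E_P\big(\sqrt\rho-\sqrt{\mathsf E_k\rho}\big)^2\ \ge\ \mathbb E_P\big(\sqrt\rho-\mathsf E_k\sqrt\rho\big)^2 .$$

By convexity of entropy, $\mathcal E(\sqrt{\rho_t})\le\mathrm{Ent}\,\rho_t-\mathrm{Ent}\,\rho_{t+1}$. The average of $\mathcal E(\sqrt{\rho_t})$ over $t<n$ is therefore at most $H/n$.

Fix $t$, put $F=\sqrt{\rho_t}$, and let $B$ be the event in the statement. In terms of the experiment of Section 4.2, its probability at time $t$ is $\mathbb E[\omega_0F(\sigma_0)^2\mathbf 1_B]/Z_\alpha$. On $B$, inequality (3) gives some $c\ge1$ with $\omega_c\ge e^u\omega_0$. For that $c$,

$$\omega_0F(\sigma_0)^2\le2e^{-u}\omega_c\,\rho_t(\sigma_c)+2\min\{\omega_0,\omega_c\}\big(F(\sigma_0)-F(\sigma_c)\big)^2 .$$

Bound the first term by its sum over $c=1,\dots,K$, and apply Definition 1. Apply (4) to the second term. Averaging over $t$ completes the proof. □

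**Theorem 4.** *Let $q,\delta\in(0,1)$, $u=\ln(4K\Gamma_0/(q\delta))$ and $n\ge32K^3\Gamma_0H/(q\delta)$. For arbitrary weights, with probability at least $1-\delta$, simultaneously for all $m$,*

$$\ln\omega(G)\ge\ln\Omega_{m,q}-mu-2\sqrt{Kmu}.$$

In the expert setting we take $q=1/N$, and $\Omega_{m,1/N}\ge m^{-K}e^{-\eta L_*}$. After a number of steps that is linear in $N$, polynomial in $K$ and $H$, and independent of $m$, we get

$$-\ln\omega(G)\le\eta L_*+K\ln(em)+O\big(m\ln(NK/\delta)\big).$$

This has the form of the numerator of (1). It describes the fit to the losses already seen and is not an online loss bound. Theorem 1 shows that a shortfall of order $\sqrt{K\ln K}$ can outlast any fixed polynomial number of steps.

For a fixed finite Gaussian mixture, the square-root shortfall disappears.

**Theorem 5.** *In the setting of Theorem 3(b), there is a constant $C$ such that, if $K\ge C$ and $n\ge CK^{d+\alpha+7}$, then with probability at least $1-2\delta$,*

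$$\|f_G-f_{G^*}\|_1\le C\sqrt{\frac{\ln K}{K}} .$$

## 6 Conclusion

Several questions remain open.

The exponent in Theorem 3(b) grows with $m$, while the exponent in Theorem 5 does not. Does the sampler mix on every finite Gaussian mixture with an exponent independent of $m$? Can the quasi-polynomial bound for arbitrary data be made polynomial when $d=1$?

For adversarially interleaved tasks with $N$ much larger than $K$, we have not obtained a polynomial-time Markov chain forecaster with the loss bound (1). Theorem 1 shows that Algorithm 1 need not mix there, and Theorem 4 controls only its fit. Is there another prior on hyperexperts that gives both (1) and rapid mixing in this range?

## A Proofs

*Proof (of Theorem 1).* Take the $m-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $m$, together with their negatives. Repeat them equally often to obtain $\xi_1,\dots,\xi_K\in\{\pm1\}^m$. Put $\gamma=\sqrt{\ln K/(4K)}$. Experts $i\le m$ are *special*, with $w_k(i)=1+\gamma+\xi_{k,i}/2$. All other experts have weight $1$.

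Suppose a mixture puts masses $p_i$ on the special experts, with total $V$. Then $G(w_k)=1+y_k$, where $y_k=\gamma V+\langle p,\xi_k\rangle/2$ has average $\gamma V$ over $k$. Thus $\Omega_*\le(1+\gamma)^K$, and the uniform mixture of the special experts attains this bound. This gives the bound on $\Omega_{m,1/N}$, and Lemma 1 gives the bound on $R$.

If $p$ is supported on $s$ special experts, where $1\le s\le m/2$, orthogonality gives

$$\frac1K\sum_ky_k^2\ge\frac{m\|p\|_2^2-V^2}{4(m-1)}\ge\frac{V^2}{8s}.$$

Since $\ln(1+y)\le y-y^2/4$ on $(-1,1]$,

$$\ln\omega(G)\le K\Big(\gamma V-\frac{V^2}{32s}\Big)\le8sK\gamma^2=2s\ln K. \tag{6}$$

The final bound also holds for $s=0$.

Let $X$ be the number of distinct special experts among the labels. Merge the ordinary experts into one label $0$. Consider an assignment that uses exactly a given set of $s$ special experts, with counts $n_0,\dots,n_s$. Its prior probability is

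$$\frac{(1-m/N)_{n_0}\prod_{i\ge1}(1/N)_{n_i}}{K!}\le N^{-s}\frac{\prod_{i\ge0}n_i!}{K!}=N^{-s}\binom{K+s}{s}\,\mathbb E\prod_{i\ge0}p_i^{n_i},$$

where $p$ is now uniform on the simplex with $s+1$ vertices. Multiply by the weight of the assignment, sum over assignments, and apply (6). For $s\le m/2$ and large $K$, this gives

$$Z_1P(X=s)\le\binom ms\Big(\frac{(K+1)K^2}{N}\Big)^s\le K^{-4s}. \tag{7}$$

Lemma 1 shows that $Z_1\to\infty$. Hence $P(X\le m/2)\to0$.

Now attach labels to the running chain. Keep the labels of unchanged blocks, and redraw those of new or altered blocks. At each time the labels have their correct conditional law, and $X$ increases by at most two per step.

The initial partition has $P$-mass at least $1/(2KZ_1)$. So the chain's density relative to $P$ never exceeds $2KZ_1$. By (7), the probability of $X\in\{m/2-1,m/2\}$ at any given time is at most $4K^{5-2m}$. Initially $X\le1$, so with probability $1-o(1)$ we have $X<m/2$ throughout the first $K^m$ steps. This proves the claim about total variation.

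Finally, the output is $G=(1-Y)G_1+YG_2$, where $G_1$ is supported on the labels and $Y\sim\mathrm{Beta}(1,K)$. The weights lie in $[1/2,2]$, so $\omega(G)\le\omega(G_1)e^{3KY}$. When $X<m/2$, (6) gives $\omega(G_1)\le K^m$. Also $\Pr(KY>\ln K)\le1/K$. □

*Proof (of Proposition 2).* An assignment $\pi$ that uses at most $m$ experts, with counts $n_i$, has prior mass

$$\frac{(N-1)!\prod_in_i!}{(K+N-1)!}\ge m^{-K}2^{-K-N}.$$

This gives the loss bound.

The posterior weight of $\pi$ is proportional to $\int\prod_kp_{\pi(k)}w_k(\pi(k))\,dp$. Let $\epsilon=1/(N+K)$, and restrict the integral to the set where all $p_i\ge\epsilon/N$. The substitution $p\mapsto(1-\epsilon)p+\epsilon\mathbf 1/N$ shows that each weight is multiplied by a factor between $(1-\epsilon)^{N+K-1}\ge1/e$ and $1$. Both the variance and each term of the Dirichlet form are minima of weighted sums of squares. So the relaxation time changes by at most a factor $e$, and we may work with the restricted model.

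There $p$ has a log-concave marginal on a convex set of diameter at most $\sqrt2$. Such a measure satisfies $\mathrm{Var}\,g\le C\,\mathbb E|\nabla g|^2$ with a universal constant $C$ [20]. Take $g(p)=\mathbb E[F\mid p]$. Then $\partial_ig=\mathrm{Cov}(F,n_i/p_i\mid p)$, so $|\nabla g|^2\le(KN/\epsilon)^2\,\mathrm{Var}(F\mid p)$. Hence

$$\mathrm{Var}\,F\le\big(1+C(KN/\epsilon)^2\big)\,\mathbb E\,\mathrm{Var}(F\mid p).$$

Given $p$, the coordinates of $\pi$ are independent. The Efron–Stein inequality therefore gives

$$\mathbb E\,\mathrm{Var}(F\mid p)\le\sum_k\mathbb E\,\mathrm{Var}(F\mid p,\pi_{-k})\le\sum_k\mathbb E\,\mathrm{Var}(F\mid \pi_{-k}),$$

and the right side is $K$ times the Dirichlet form. □

*Proof (of Theorem 4).* The last part of this argument is in the spirit of greedy mixture approximation [21].

Call $\vartheta$ *improving* if some mixture on the segment from $G$ to $\delta_\vartheta$ has weight at least $e^u\omega(G)$. By Lemmas 3 and 4, a draw $\vartheta\sim\mu$ is improving with probability at most $q\delta$. By Markov's inequality, with probability at least $1-\delta$ the improving points have $\mu$-measure less than $q$. On this event, every set of measure at least $q$ contains a point that is not improving.

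Fix $p$ and $A_1,\dots,A_m$, and choose such a point $\vartheta_i\in A_i$ for each $i$. Put $r_{ki}=w_k(\vartheta_i)/G(w_k)$ and $y_k=\sum_ip_ir_{ki}$. For $\epsilon>0$, the choice $s=\epsilon p_i/(1+\epsilon p_i)$ gives

$$\sum_k\ln(1+\epsilon p_ir_{ki})\le u+K\epsilon p_i .$$

Sum over $i$, and use $\prod_i(1+z_i)\ge1+\sum_iz_i$ for $z_i\ge0$. This gives

$$\sum_k\ln(1+\epsilon y_k)\le mu+K\epsilon.$$

By concavity of the logarithm,

$$\ln(1+\epsilon y)\ge\ln(1+\epsilon)+\frac{\epsilon}{1+\epsilon}\ln y\ge\frac{\epsilon}{1+\epsilon}(1+\ln y).$$

Thus $\sum_k\ln y_k\le mu+mu/\epsilon+K\epsilon$. Set $\epsilon=\sqrt{mu/K}$, and take the supremum over $p$ and the sets $A_i$. □

For the Gaussian results, write $G^*=\sum_{j=1}^mp_j\delta_{\theta_j}$, with distinct $\theta_j$ and positive $p_j$, and let $f^*=f_{G^*}$. From here on, $c$ and $C$ denote positive constants that may depend on the fixed quantities, on $G^*$ and on $\delta$, but not on $K$ or $G$.

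Let $\Theta_1,\dots,\Theta_m$ be the Voronoi cells of the $\theta_j$, with ties broken by index. We use a cellwise discrepancy similar to those in [22]:

$$D(G)=\sum_j\Big(|G(\Theta_j)-p_j|+\Big|\int_{\Theta_j}(\theta-\theta_j)\,dG\Big|+\int_{\Theta_j}|\theta-\theta_j|^2\,dG\Big).$$

For every $g\in C^2(\Theta)$, Taylor's theorem gives

$$\Big|\int_{\Theta_j}g\,d(G-G^*)\Big|\le C\|g\|_{C^2}D(G). \tag{8}$$

Fix $C_1\ge1$ such that $\|w_k\|_{C^2}/\inf w_k\le Ce^{C_1|x_k|/2}$.

The next lemma uses the negative-part device of Gassiat [23]. For stochastic boundedness of this likelihood ratio, see also [24]. We prove the form that we need.

**Lemma 5.** *For large $K$, with probability at least $1-\delta$, we have $\sum_ke^{C_1|x_k|}\le CK$ and*

$$\ln\omega(G)\le\ln\omega(G^*)+C-cK\,D(G)^2\quad\text{for all mixtures }G. \tag{9}$$

*Proof.* We first construct finitely many bounded tests that detect $D(G)$. Choose $\lambda>0$ so small that

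$$s_j(\theta)=\sum_{l=1}^d\sin^2\big(\lambda(\theta-\theta_j)_l\big)\ge c|\theta-\theta_j|^2\quad\text{on }\Theta.$$

The trigonometric polynomial $\prod_js_j$ vanishes at every $\theta_j$, and on $\Theta_j$ it is at least $c|\theta-\theta_j|^2$. Its integral against $G-G^*$ therefore controls the quadratic terms of $D(G)$.

Linear combinations of the functions $\prod_{i\ne j}s_i$ and $\sin(\lambda(\theta-\theta_j)_l)\prod_{i\ne j}s_i$ realize any prescribed values and gradients at $\theta_1,\dots,\theta_m$. By Taylor's theorem, their integrals control the other terms of $D(G)$, up to a constant multiple of the quadratic terms. So there is a finite family of trigonometric polynomials $T$ with

$$\max_T\Big|\int T\,d(G-G^*)\Big|\ge cD(G).$$

Each $T$ has the form $T(\theta)=\int\tilde T(x)\phi(x-\theta)\,dx$ for another trigonometric polynomial $\tilde T$. Let $\Psi$ consist of the constant $1$ and the functions $(1\pm\tilde T/\|\tilde T\|_\infty)/2$. These take values in $[0,1]$, and for every $G$ some $\psi\in\Psi$ satisfies

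$$\int\psi\,(f_G-f^*)\le-cD(G). \tag{10}$$

For $\psi\in\Psi$, define

$$g_\psi(\theta)=\sum_k\Big(\psi(x_k)\frac{\phi(x_k-\theta)}{f^*(x_k)}-\int\psi(x)\phi(x-\theta)\,dx\Big).$$

Each fixed $\theta$-derivative of $\phi(x-\theta)/f^*(x)$ is bounded on $\Theta$ by $Ce^{C|x|}$. Thus each derivative of $g_\psi$ of order at most $d+3$ has mean zero and variance at most $CK$. The Sobolev embedding of $W^{d+3,2}(\Theta)$ into $C^2(\Theta)$ gives $\mathbb E\|g_\psi\|_{C^2}^2\le CK$. By Markov's inequality, with probability at least $1-\delta$, both $\max_\psi\|g_\psi\|_{C^2}\le C\sqrt K$ and $\sum_ke^{C_1|x_k|}\le CK$.

On this event, put $h_k=f_G(x_k)/f^*(x_k)-1$. By (8),

$$\Big|\sum_k\psi(x_k)h_k-K\int\psi\,(f_G-f^*)\Big|=\Big|\int g_\psi\,d(G-G^*)\Big|\le C\sqrt K\,D(G).$$

Taking $\psi=1$ gives $\sum_kh_k\le C\sqrt KD(G)$. Write $h^-=\max\{-h,0\}$. Taking $\psi$ from (10) gives, for large $K$,

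$$\sum_kh_k^-\ge-\sum_k\psi(x_k)h_k\ge cKD(G).$$

Since $\ln(1+h)\le h-(h^-)^2/2$, Cauchy–Schwarz yields

$$\ln\frac{\omega(G)}{\omega(G^*)}\le C\sqrt K\,D(G)-cK\,D(G)^2,$$

which implies (9). □

*Proof (of Theorem 3).* (a) We use moment matching, as in [25]. Up to a factor independent of $\theta$, we have $w_k(\theta)=e^{-|\theta|^2/2}e^{\langle x_k,\theta\rangle}$, with $|\langle x_k,\theta\rangle|=O(\ln K)$. On this range, a Taylor polynomial of degree $r=O(\ln K)$ approximates the last exponential with relative error at most $1/(2K)$.

Let $G$ be any mixture. By Carathéodory's theorem, some mixture $G'$ with $m=O(\ln^dK)$ atoms has the same integrals as $G$ against $e^{-|\theta|^2/2}$ times each monomial of degree at most $r$. It follows that $\omega(G')\ge c\,\omega(G)$.

Enclose each atom of $G'$ in a subcube of side $cK^{-2}$. Each $\ln w_k$ is $O(\ln K)$-Lipschitz, so $\Omega_{m,q}\ge c\,\Omega_*$ with $q=cK^{-2d}$. Lemma 1 gives $R=O(\ln^{d+1}K)$, and (2) gives $H=O(K\ln K)$. Now apply Theorem 2.

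(b) Work on the event of Lemma 5. By (9), $\Omega_*\le C\omega(G^*)$. The Lipschitz constants of the functions $\ln w_k$ sum to $O(K)$. Hence $H=O(K\ln K)$, and subcubes of side $1/K$ containing the $\theta_j$ give $\Omega_{m,q}\ge c\,\omega(G^*)$ with $q=cK^{-d}$.

Lemma 1 gives $e^R\le CK^{m(d+2)}$. By Theorem 2, $t_{\rm rel}\le CK^{5+\beta+m(d+2)}$. Multiply by $H+\ln(1/\varepsilon)$, and use $\beta<\alpha$ to absorb the factor $\ln K$. □

*Proof (of Theorem 5).* Work on the event of Lemma 5. For each $j$, consider the move that replaces the part of $G$ in the cell $\Theta_j$ by one fresh atom:

$$G'=\frac{G|_{\Theta\setminus\Theta_j}+p_j\delta_\vartheta}{1-G(\Theta_j)+p_j},\qquad\vartheta\sim\mu .$$

We claim that its congestion is $O(K^{3+\beta})$. For $m=1$ this follows from Lemma 3, so assume $m\ge2$.

In the unweighted experiment, each task has one of three types. It uses an old atom inside $\Theta_j$, an old atom outside $\Theta_j$, or the fresh atom. Given $(G,\vartheta)$, the types are exchangeable. A type vector with counts $n_1,n_2,n_3$ therefore has conditional probability at most $n_1!\,n_2!\,n_3!/K!$. The normalized restrictions of $G$ to $\Theta_j$ and to its complement are independent Dirichlet processes [13]. Their base measures are the restrictions of $\alpha\mu$, with masses $a_1=\alpha\mu(\Theta_j)>0$ and $a_2=\alpha-a_1>0$.

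Fix a labelled partition and a choice of which block, if any, is fresh. Its density with respect to $\mu^{\otimes|\sigma|}$, divided by $\mathrm{CR}_\alpha(\sigma)$, is then at most

$$\frac{(\alpha)_K}{K!}\cdot\frac{n_1!}{(a_1)_{n_1}}\cdot\frac{n_2!}{(a_2)_{n_2}}\cdot\frac{n_3}{\alpha},$$

where the last factor is replaced by $1$ if no block is fresh. The sum over these choices is at most

$$(eK)^\beta(1+K/a_1)(1+K/a_2)(1+K/\alpha).$$

Identity (5) holds for any pair, so the claim follows.

The points within distance $1/K$ of $\theta_j$ have $\mu$-measure at least $cK^{-d}$. Apply Lemma 4 with $u=C\ln K$ and $n\ge CK^{d+\alpha+7}$, followed by Markov's inequality and a union bound over $j$. With probability at least $1-\delta$, each $j$ has a point $\vartheta_j$ within $1/K$ of $\theta_j$ whose segment from $G$ to $G'$ contains no mixture of weight $e^u\omega(G)$ or more.

Put $\Lambda_j=p_j\delta_{\vartheta_j}-G|_{\Theta_j}$ and $y_{kj}=\Lambda_j(w_k)/G(w_k)\ge-1$. For $0\le s\le1/2$, the normalization of $G+s\Lambda_j$ lies on that segment. Hence

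$$u\ge\sum_k\ln(1+sy_{kj})-K\ln\big(1+s\Lambda_j(\Theta)\big)\ge s\sum_ky_{kj}-s^2\sum_ky_{kj}^2-sK\Lambda_j(\Theta).$$

Let $\tilde G=\sum_jp_j\delta_{\vartheta_j}$. Then $\sum_j\Lambda_j=\tilde G-G$ has total mass zero, and $\sum_jy_{kj}\ge\ln(\tilde G(w_k)/G(w_k))$. Summing over $j$ gives

$$mu\ge s\ln\frac{\omega(\tilde G)}{\omega(G)}-s^2\sum_{k,j}y_{kj}^2 .$$

We have $\ln\omega(\tilde G)\ge\ln\omega(G^*)-C$, so by (9) the logarithm above is at least $cKD(G)^2-C$. By (8), $|y_{kj}|\le Ce^{C_1|x_k|/2}(D(G)+1/K)$, so $\sum_{k,j}y_{kj}^2\le CKD(G)^2+C$. Choosing $s$ to be a small enough constant gives $KD(G)^2\le C\ln K$.

Finally, apply (8) to $g=\phi(x-\cdot)$, sum over $j$, and integrate over $x$. This gives $\|f_G-f^*\|_1\le CD(G)$. □
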